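# Alternating iMM Hybrid Beamforming without a Spare RF Chain: Loss of Array Gain and Failure of Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**—He alternates the inner majorization-minimization (iMM) method with optimal digital precoding to obtain SINR constrained hybrid beamformers of nonincreasing power. We prove limits on this algorithm when $K\ge2$ users are served by $K$ RF chains and $N$ antennas. First, for large Rayleigh or geometric mmWave channels, with probability bounded away from zero, it converges from its random start to a power of order $N$ times the optimum. This order is the worst possible. Second, for almost every channel with $N\ge K(2K-1)$ and SINR targets at least $K-1$, it converges to a KKT point with probability zero, provided its majorization constants receive arbitrarily small random perturbations. Without perturbations the statement holds locally. Third, the second result is sharp in the number of chains. With $K+1$ chains and $N\ge(K+1)(2K-1)$, for almost every channel, every regular local minimizer that is a fixed point attracts a neighborhood.

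**Index Terms**—Constant modulus, Hybrid beamforming, SINR, Majorization-minimization, Lower bound, KKT point.

## I. INTRODUCTION

Hybrid beamforming under signal-to-interference-plus-noise-ratio (SINR) constraints couples a constant modulus analog precoder with a digital precoder. He [1] proposed the iMM method for the analog subproblem and alternated it with the optimal digital solution [1, Algorithm 7]. A KKT property is stated there for the inner method, whereas only convergence of the power is shown for the alternation. We ask whether the outer guarantee can be raised to stationarity, or to a useful approximation ratio.

In hybrid beamforming design, $2K$ radio frequency (RF) chains reproduce any digital precoder [2]. For large Rayleigh channels, $K$ chains already retain a constant fraction of the array gain [3]. Power minimization without the constant modulus constraint is treated in [4].

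In nonconvex optimization, iMM is a form of the moving balls method [5], which converges under a constraint qualification [6]. Alternating methods can stall when constraints couple the blocks, as discussed in [7]. Equilibria under shared constraints are generically not isolated [8], and neither are the critical points of a horizontal gradient [9]. These works suggest that stalling is possible. We know of none that bounds its probability or its cost, or relates it to the number of RF chains.

Our contributions, for $K\ge2$ users and $N$ antennas, are as follows.

- With $K$ chains, large $N$, and channels satisfying Assumption 1, the unmodified algorithm loses a power factor of order $N$ with probability bounded away from zero (Theorem 1). The limit is globally optimal in each block separately.
- With $K$ chains, $N\ge K(2K-1)$, targets at least $K-1$ and generic channels, the randomly perturbed algorithm almost surely does not converge to a KKT point (Theorem 2).
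- With $m$ chains, $K<m<2K$, $N\ge m(2K-1)$ and generic channels, convergence to regular local minimizers that are fixed points is locally linear (Theorem 3).

All steps are computed exactly. The probability in Theorem 1 is not estimated numerically and may be small, and that theorem uses the particular majorization constants of [1]. The simulations of [1] use $2K$ chains, which our negative results do not cover.

We borrow the null basin strategy of [10], the varying analytic norms of Cauchy–Kovalevskaya theory [11], and the stable tridiagonal matrices of Schwarz [12].

*Notation:* $|\cdot|$ is the Euclidean or Frobenius norm, except that $|p|$ is the $\ell_1$ norm of an integer vector. The symbols $\circ$ and $\bar A$ denote the entrywise product and conjugate. The matrix $H$ has rows $H_k$ and columns $h_n$.

## II. SYSTEM MODEL AND THE ALTERNATING iMM ALGORITHM

Let $H\in\mathbb C^{K\times N}$ be the channel, scaled to unit noise, and let $\gamma_k>0$ be the targets. With $m\ge K\ge2$ chains, the precoders are $A=(a_{nj})=(e^{\mathrm i\theta_{nj}})\in\mathbb C^{N\times m}$ and $D\in\mathbb C^{m\times K}$. With $M=HAD$, the problem is
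$$\min_{A,D}\ f_0=|AD|^2\quad\text{s.t.}\quad f_k=\sum_{l\ne k}|M_{kl}|^2-\frac{|M_{kk}|^2}{\gamma_k}+1\le0\ \ \forall k.\tag{1}$$
Its infimum is $P_{\rm opt}$. Let $S$ be $M$ with each $M_{kk}$ replaced by $-M_{kk}/\gamma_k$, and put $R_\nu=AD+H^H\operatorname{diag}(\nu)S$. Then
$$\nabla_\theta\Big(f_0+\sum_k\nu_kf_k\Big)=2\operatorname{Im}(\bar A\circ R_\nu D^H).$$

**Lemma 1.** *Let $\Gamma\succ0$ and $\operatorname{rank}B=K$. The minimum $\hat P(\Gamma,B)$ of $\operatorname{Tr}(D^H\Gamma D)$ under the constraints of (1), with $M=BD$, has a unique minimizer with all $M_{kk}>0$. All constraints are active, the multipliers $\lambda_k$ are unique and positive, $S$ is invertible, and*
$$\Gamma D+B^H\operatorname{diag}(\lambda)S=0.\tag{2}$$
*Both $D$ and $\lambda$ are analytic semialgebraic functions of $(\Gamma,B)$.*

*Proof.* As in [13], rotating the columns of $D$ gives the convex constraints $\operatorname{Re}M_{kk}\ge[\gamma_k(1+\sum_{l\ne k}|M_{kl}|^2)]^{1/2}$. They are strictly feasible and have independent gradients, and the objective is strongly convex. If $\lambda_k=0$, the Lagrangian is minimized only when column $k$ vanishes, which is infeasible. The implicit function theorem now gives analyticity.

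By (2), $(\Gamma+B^H\operatorname{diag}(\lambda)B)D$ equals $B^H$ times a positive diagonal matrix, so $\operatorname{rank}D=K$. Hence $M^H\operatorname{diag}(\lambda)S=-D^H\Gamma D$ is invertible. $\square$

The envelope theorem gives
$$d\hat P=\operatorname{Tr}(\delta\Gamma\,DD^H)+\sum_k\lambda_k\,df_k(\delta B),\qquad df_k(\delta B)=2\operatorname{Re}(\delta B\,DS^H)_{kk}.\tag{3}$$
On $\Omega=\{A:\operatorname{rank}A=m,\ \operatorname{rank}HA=K\}$, put $P(A)=\hat P(A^HA,HA)$, with minimizer $D(A)$. Then $\nabla P=\nabla_\theta(f_0+\sum\lambda_kf_k)$. By convexity of the digital problem, the KKT points of (1) with $A\in\Omega$ are the pairs $(A,D(A))$ with $\nabla P(A)=0$, up to column phases of $D$.

With $D$ fixed, an iMM step minimizes $\bar f_0$ over constant modulus $A'$ subject to $\bar f_k\le0$, where
$$\bar f_k(A')=f_k(A)+\partial_Af_k(A)[A'-A]+t_k|A'-A|^2 .$$
The constants of [1] are
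$$t_0=N|D|^2,\qquad t_k=|H_k|^2\sum_{l\ne k}|De_l|^2.\tag{4}$$
The step is obtained from [1, (93)–(95)]:
$$A^+=e^{\mathrm i\arg(TA-R_\nu D^H)},\quad T=t_0+\sum_k\nu_kt_k,\quad \nu_k\ge0,\quad\bar f_k(A^+)\le0,\quad\nu_k\bar f_k(A^+)=0.\tag{5}$$
Suppose (5) holds with finite $\nu$ and no zero entry in $TA-R_\nu D^H$. Then $A^+$ uniquely minimizes the Lagrangian, so it is the unique global solution of the subproblem. It is feasible for (1), and
$$f_0(A^+)\le f_0(A)-(N-1)|D|^2|A^+-A|^2.\tag{6}$$

A *run* starts from $A_0$ with independent uniform phases. Each outer iteration sets $D=D(A_i)$ and takes at least two steps (5). It ends, giving $A_{i+1}$, when the relative decrease of $f_0$ in a step is at most a fixed tolerance $\epsilon_{\rm in}>0$. The run stops only if $A_i\notin\Omega$ or (5) has no solution of the above kind. This is [1, Algorithm 7] without its outer stopping test, which can only leave the power higher.

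In a *$\delta$-perturbed run*, each $t_k$ in each step is increased by an independent uniform variable $\xi_k\in[0,\delta]$. The unperturbed run is $\delta=0$.

## III. LOSS OF THE ARRAY GAIN WITH K RF CHAINS

In this section $m=K$, $\delta=0$, and $N\to\infty$ with $K$ and the targets fixed.

**Assumption 1.** $HH^H/N\to\Sigma\succ0$, and $N^{-1}\sum_n|h_n|^4$ is bounded.

This holds almost surely for i.i.d. Rayleigh channels. It also holds for geometric channels of a uniform linear array with fixed nonzero path gains and distinct spatial frequencies.

### A. Phase Moments

Put $\Gamma=A^HA/N$ and $B=HA/\sqrt N$. Then $P(A)=\hat P(\Gamma,B)$, with minimizer $U=\sqrt N D(A)$. Let $E=E(\Gamma,B)$ be the off-diagonal part of $UU^H$. If $E=0$, the analog objective is constant on the whole torus. We show that some such points attract the run.

For $p\in\mathbb Z^K$ with $\sum_jp_j=1$, define
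$$b_p=N^{-1/2}\sum_nh_ne^{\mathrm i\,p\cdot\theta_n},\qquad C_{jl}=b_{2e_j-e_l}\ (j\ne l),\qquad W_j=N^{-1}\sum_na_{nj}^2h_nh_n^T,$$
where $\theta_n$ is row $n$ of $\theta$. Column $j$ of $B$ is $b_{e_j}$. Let $\mathcal C(E)$ be the matrix whose column $j$ is $\sum_{l\ne j}E_{jl}C_{jl}$. This map is real-linear on Hermitian matrices with zero diagonal.

Below, $dE$ is the derivative of $E$ in $B$, and $df=(df_k)_k$ is as in (3).

**Lemma 2.** *There are a positive diagonal matrix $B_d$ and a real-linear operator $\mathcal A$, whose eigenvalues have negative real parts, with the following property. For every $\varepsilon>0$ there are $B^\circ$ and vectors $C^\circ_{jl}$ such that $|B^\circ-B_d|\le\varepsilon$ and, at $(I,B^\circ)$,*
$$E=0,\qquad\|dE\,\mathcal C^\circ-\mathcal A\|\le\varepsilon,\qquad\|df\,\mathcal C^\circ\|\le\varepsilon .$$

*Proof.* See Appendix A. $\square$

We choose $\varepsilon$ small, then a radius $\varrho$ small, then $N$ large. Constants in $O(\cdot)$ do not depend on these choices. Call $A$ *good* if $\Gamma,B,C_{jl},W_j$ are within $\varrho$ of $I,B^\circ,C^\circ_{jl}/\varepsilon,0$, respectively.

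### B. One iMM Step

**Proposition 1.** *Let $A'$ be good, and let $D,U,E$ be computed at $A'$. Let $A$ be good and feasible for $D$. Put $\eta=1/(Nt_0)$, which is of order $1/N$. Then the step (5) from $A$ exists, and*
$$\Delta\theta_{nj}=O(\eta|E|),\qquad \Delta B=\tfrac\eta2\big(\varepsilon^{-1}\mathcal C^\circ(E)+O(|E|)\big),\tag{7}$$
$$|\Delta b_p|=O(\eta|E|)\Big(|p|\max_{|p'|\le|p|+2}|b_{p'}|+|p|^2\Big).\tag{8}$$

*Proof.* If $E=0$, then $\nu=0$ and $A^+=A$ solve (5). Otherwise write $\nu=\mu/N$, with $\mu\ge0$ and $|\mu|\le c_1|E|$, where the constant $c_1$ is chosen below. Put
$$Y=H^H\operatorname{diag}(\mu)SU^H,\qquad v_{nj}=\operatorname{Im}(\bar a_{nj}Y_{nj}).$$
We have $t_0=|U|^2$, $t_k=O(1)$ and $\max_n|h_n|=o(\sqrt N)$. Therefore no entry of $TA-R_\nu D^H$ vanishes, and the first equation of (5) gives
$$\Delta\theta_{nj}=-\eta\big(1+O(1/N)\big)\Big[\operatorname{Im}\big(\bar a_{nj}(AE)_{nj}\big)+N^{-1/2}v_{nj}\Big].\tag{9}$$
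Expanding $e^{\mathrm i\,p\cdot\Delta\theta_n}$ yields
$$\Delta b_p=\frac\eta2\sum_{j\ne l}p_j\big(E_{jl}b_{p+e_j-e_l}-E_{lj}b_{p-e_j+e_l}\big)+O\big(|p|^2\eta(|\mu|+N^{-1/2}|E|)\big).\tag{10}$$
For $p=e_j$, the leading term is column $j$ of $\frac\eta2(\mathcal C(E)-BE)$.

It remains to solve for $\mu$. We have
$$\sum_k\mu_k\bar f_k(A^+)\le\sum_k\mu_k\,df_k(\Delta B)+\sum_k\mu_kt_k|\Delta A|^2 .$$
By Lemma 2 and the choice of $\varrho$, the first term in the bracket of (9) contributes $O(\eta|\mu||E|)$ to the first sum. The second term contributes $-2\eta N^{-1}\sum v_{nj}^2$. Using $2v_{nj}^2=|Y_{nj}|^2-\operatorname{Re}(\bar a_{nj}^2Y_{nj}^2)$, the smallness of $W_j$, and the invertibility of $\Sigma$ and $SU^H$, we get
$$N^{-1}\sum_{n,j}v_{nj}^2\ge c_2|\mu|^2\tag{11}$$
for a constant $c_2>0$. The expansion errors and the terms $\mu_kt_k|\Delta A|^2$ are $O(\eta|\mu||E|)$ for large $N$, since $|E|\le1$. Hence
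$$\sum_k\mu_k\bar f_k(A^+)\le\eta|\mu|\big(O(|E|)-2c_2|\mu|\big).$$
Fix $c_1$ so that this is negative when $|\mu|=c_1|E|$.

On our set of multipliers, the dual function of the subproblem is differentiable, with gradient $(\bar f_k(A^+))_k$. Its maximizer on this set therefore has $|\mu|<c_1|E|$, and its optimality conditions are exactly (5). Now (7) and (8) follow from (9) and (10). $\square$

### C. The Lower Bound

**Theorem 1.** *Let $m=K\ge2$ and let Assumption 1 hold. There is $c>0$ such that, for all sufficiently large $N$, the following holds with probability at least $c$. The unperturbed run never stops, and it converges to a matrix $A_\infty$ with*
$$P(A_\infty)\ge cN\,P_{\rm opt}.$$
*The pair $(A_\infty,D(A_\infty))$ is a global minimizer in each block separately, but is not a KKT point of (1). The same holds if the inner loops are given any lengths between $1$ and $cN$.*

*Conversely, $P(A_0)/(NP_{\rm opt})$ is bounded in probability, so the order $N$ is sharp.*

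*Proof.* *1) Contraction.* Choose an inner product with $\langle\mathcal AE,E\rangle_*\le-c_3|E|_*^2$, where $c_3>0$. Consider an outer iteration of $r$ steps through good points. By (7), $\Gamma$ changes by $O(r\eta|E|)$. The mean value theorem and Lemma 2 give
$$E^+=E+\tfrac{r\eta}2\big(\varepsilon^{-1}\mathcal AE+O(|E|)\big).$$
For small $\varepsilon$, and $r\eta/\varepsilon$ below a small constant, it follows that
$$|E^+|_*\le(1-r\eta)|E|_*.\tag{12}$$
This covers all $r\le cN$. Each step changes $f_0$ by a relative amount $O(1/N)$, so the tolerance rule gives $r=2$ for large $N$.

*2) Confinement.* Let $c_4$ be one plus the largest norm among the columns of $B^\circ$ and the vectors $C^\circ_{jl}/\varepsilon$. Suppose that initially $\Gamma,B,C_{jl},W_j$ are within $\varrho'\ll\varrho/c_4$ of their target values, and that
$$|b_p|\le c_4e^{|p|}\quad\text{for all }p.\tag{13}$$
Then $|E_0|=O(\varrho')$. Let $\Theta$ be the sum of $\eta|E|$ over the steps taken so far. While the points remain good, (12) gives $\Theta=O(\varrho')$.

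If $|b_p|\le c_4e^{w|p|}$ for all $p$, with $1\le w\le2$, then (8) gives the same bound after one step with $w$ increased by $O(\eta|E|)$. Thus $w=1+O(\Theta)\le2$ throughout.

By (7) and (8), $\Gamma$ and $W_j$ move in total by $O(\Theta)$, and $B$ and $C_{jl}$ by $O(c_4\Theta)$. By induction, all points are good and the run never stops.

Every phase has finite total variation, so $A_i\to A_\infty$. By (12), $E=0$ at the limit, so $A_\infty$ is a global minimizer of the analog subproblem. There $\nabla_\theta f_0=0$, and (11) with $\mu=\lambda$ gives $\nabla P\ne0$. Since $(\Gamma,B)$ is near $(I,B_d)$, the power $P(A_\infty)$ is bounded below by a positive constant.

*3) Probability.* At the random start, $\Gamma\to I$ and $W_j\to0$ in probability. By Lyapunov's central limit theorem, finitely many $b_p$ converge jointly to independent $\mathcal{CN}(0,\Sigma)$ vectors. They are circular because $p+p'\ne0$ for all our indices.

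For independent Gaussian vectors, the conditions of part 2 have positive probability. Indeed, each index contributes a positive factor, and the failure probabilities in (13) are summable. By Chebyshev's inequality, the probability that (13) fails for some $|p|>p_0$ tends to zero as $p_0\to\infty$, uniformly in $N$. Hence the initial event has probability bounded below.

*4) The optimum.* Choose a constant $L$ with $N^{-1}\sum_{|h_n|\le L}h_nh_n^H\succeq\Sigma/2$ for large $N$. Take independent unit modulus $a_{nj}$, with mean $\bar H_{jn}/L$ if $|h_n|\le L$ and mean zero otherwise. Then $\mathbb E[HA]\succeq N\Sigma/(2L)$, and the entries of $HA$ have variance $O(N)$. So some $A$ has $\|(HA)^{-1}\|=O(1/N)$. The choice $D=(HA)^{-1}\operatorname{diag}(\sqrt{\gamma_k})$ gives $P_{\rm opt}=O(1/N)$.

Finally, $P_{\rm opt}\ge\gamma_1/|H_1|^2$, which is of order $1/N$. Also $P(A_0)$ converges in distribution to $\hat P(I,B)<\infty$ with Gaussian $B$. This proves the converse. $\square$

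## IV. STATIONARITY AND THE SPARE RF CHAIN

### A. Directions Shared by the Two Blocks

Rotating a column of $A$ can be undone by rotating a row of $D$. The function $P$ is invariant under these $m$ rotations and the run commutes with them. In this section, convergence is understood modulo these rotations.

Their orthogonal complement is the space $V$ of real $N\times m$ matrices with zero column sums. Call $A\in\Omega$ *regular* if the rotations span the kernel of the differential of $(A,D)\mapsto AD$ at $(A,D(A))$.

Put $z_k=\nabla_\theta f_k$, and let $J$ be the $m\times K$ matrix whose column $k$ lists the column sums of $z_k$. A common rotation of all columns leaves $f_k$ unchanged, so $\operatorname{rank}J\le m-1$. If the $z_k$ are independent, the space
$$\mathcal N=V\cap\operatorname{span}(z_1,\dots,z_K)$$
has dimension $K-\operatorname{rank}J$. It consists of the directions of $V$ in which an analog step preserving the active constraints cannot move to first order. It is nonzero when $m=K$. Put $V_0=V\cap\mathcal N^\perp$.

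At a critical point of $P$, let $Q=\nabla^2P$ and $q(v)=\frac12v^TQv$. Put $\rho=\bar A\circ R_\lambda D^H$, which is real, and $T_*=t_0+\sum\lambda_kt_k$, with the constants (4).

**Lemma 3.** *Let $K\le m\le2K-1$ and $N\ge m(2K-1)$. For almost every $H$, every regular critical point of $P$ satisfies:*

*(a) $z_1,\dots,z_K$ are independent;*

*(b) $\operatorname{rank}J=\min(K,m-1)$;*

*(c) $q$ is nondegenerate on $V$ and on $V_0$;*

*(d) $T_*\ne\rho_{nj}$ for all $n,j$.*

*If $m=K$, then for almost every $H$ all critical points are regular. For every $m$ in the stated range, a nonempty open set of channels has a regular local minimizer with $T_*>\max\rho$.*

*Proof.* See Appendix B. $\square$

### B. The Run near a Critical Point

Let $\Pi$ be the orthogonal projection onto $\mathcal T=\{z_1,\dots,z_K\}^\perp$.

**Lemma 4.** *Let $A_*$ be a critical point satisfying (a).*

1. *If $T_*<\max\rho$, then almost surely the run does not converge to $A_*$. For $\delta=0$, no run does.*
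2. *If $T_*>\max\rho$, then near $A_*$ an outer iteration induces an analytic map $\Phi_\xi$ of $V$ fixing $0$. Here $\xi$ ranges over a compact set of perturbations. For a constant $c>0$ independent of $\xi$, its derivative $L_\xi$ at $0$ satisfies*
$$L_\xi v-v\in V_0,\qquad q(L_\xi v)\le q(v)-c|\Pi Qv|^2.\tag{14}$$

*Proof.* Suppose that the run converges to $A_*$. By (6), the steps tend to zero. Equation (5) then gives $\nabla_\theta(f_0+\sum\nu_kf_k)=o(1+|\nu|)$, and (a) forces $\nu\to\lambda$. The entries of $\overline{A^+}\circ(TA-R_\nu D^H)$ are positive and equal $T-\rho_{nj}+o(1)$. Almost surely the perturbations tend to zero along a subsequence, so $T_*\ge\max\rho$. This proves part 1.

For part 2, consider the equations $\nabla(\bar f_0+\sum\nu_k\bar f_k)(A^+)=0$ and $\bar f_k(A^+)=0$. At $A_*$ they are solved by $A^+=A_*$ and $\nu=\lambda>0$. The Hessian of the majorizing Lagrangian is $F=2\operatorname{diag}(T-\rho)\succ0$. By (a) and the implicit function theorem, the nearby solution is analytic and satisfies (5). Near $A_*$, the inner loop has exactly two steps.

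Let $G=\nabla_\theta^2(f_0+\sum\lambda_kf_k)$ at $A_*$, with $D$ fixed. Majorization gives $G\preceq F$. Along curves on which all $f_k$ vanish for this $D$, we have $P\le f_0$. Hence $Q\preceq G$ on $\mathcal T$.

Start at displacement $v$, and let $v+y_s$ be the linearized inner iterates, with $y_0=0$. Linearizing the equations shows that $y_{s+1}$ minimizes
$$(Qv+Gy_s)^T(y-y_s)+\tfrac12(y-y_s)^TF(y-y_s)\quad\text{over }y\in\mathcal T .$$
These are majorization steps for $\phi(y)=(Qv)^Ty+\frac12y^TGy$. Therefore $\phi(y_2)\le\phi(y_1)\le-c|\Pi Qv|^2$, and $q(v+y_2)\le q(v)+\phi(y_2)$. Projection onto $V$ preserves $q$ and maps $\mathcal T$ into $V_0$. This gives (14). $\square$

The next lemma turns local statements into global ones.

**Lemma 5.** *If $\delta>0$, each outer iterate $A_i$ lies in any given null set with probability zero.*

*Proof.* Use induction on $i$, and consider one outer iteration starting from $A$. There are countably many possibilities for the number of steps, the steps that move, and the set $I_s$ of positive multipliers in each moving step $s$. Fix one possibility and discard the steps that do not move.

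Use the parameters
$$x=\big(A,(T_s,(\nu_{s,k})_{k\in I_s})_s\big).$$
Through the first equation of (5), they determine all inner iterates, and in particular the endpoint $\Psi(x)$. We work on the open set where these formulas are defined and every step moves.

The equations $\bar f_k=0$ then determine $t_k$ for $k\in I_s$, and $T_s$ determines $t_0$. So $A$ and the corresponding perturbations are a smooth function of $x$, between spaces of equal dimension. Such a function maps null sets to null sets. It therefore suffices to show that $\det\partial_A\Psi\ne0$ for almost every $x$.

The last step has the form $\theta^+_{nj}=\theta_{nj}+\arg(T-w_{nj})$, where $w_{nj}$ does not depend on the last parameter $T$. Its derivative in $A$ is
$$\partial_A\theta_{nj}-\operatorname{Im}\frac{\partial_Aw_{nj}}{T-w_{nj}}.$$
Thus the determinant is rational in $T$. As $T\to\infty$, it tends to the determinant with one step fewer. Induction on the number of steps and Fubini's theorem finish the proof. $\square$

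### C. Failure of Stationarity with K RF Chains

**Theorem 2.** *Let $m=K\ge2$, $N\ge K(2K-1)$ and $\gamma_k\ge K-1$. For almost every $H$:*

1. *Every KKT point of (1) lies on an analytic curve of points that satisfy the KKT conditions of both subproblems. No other point of this curve is a KKT point of (1).*
2. *For $\delta=0$, every KKT point has a neighborhood in which only a null set of starting points gives a run that stays there and converges to it.*
3. *For every $\delta>0$, with probability one, no outer iterate is a KKT point of (1) and the run does not converge to one.*

*Proof.* At a feasible point, $\gamma_k\ge K-1$ and the Cauchy–Schwarz inequality make $M$ strictly diagonally dominant. Hence every KKT point has $A\in\Omega$, and Lemma 3 applies to it. By (c), there are at most countably many KKT points modulo rotations. Fix one, $A_*$.

By (b), near $A_*$ the space $\mathcal N$ is spanned by an analytic vector $z(\theta)=\sum_k\mu_k(\theta)z_k(\theta)$. By (c), the equation $\nabla P(\theta)=\tau z(\theta)$ defines an analytic curve $\theta(\tau)$ in $V$, with tangent $Q^{-1}z$. This tangent is $q$-orthogonal to $V_0$, so by (c) it does not lie in $V_0$.

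On the curve, the analog KKT conditions hold with the positive multipliers $\lambda-\tau\mu$, while $\nabla P\ne0$ for $\tau\ne0$. This proves part 1.

By (d) and Lemma 4, for the remaining parts we may assume $T_*>\max\rho$. The curve is then fixed pointwise by every $\Phi_\xi$. Use coordinates $\theta=\theta(\tau)+u$ with $u\in V_0$. The derivative of $\Phi_\xi$ at the origin becomes $(\tau,u)\mapsto(\tau,L_\xi u)$.

If $u\in V_0$ and $\Pi Qu=0$, then $Qu\in\mathcal N$, so $u=0$ by (c). Thus (14) gives
$$q(L_\xi u)\le q(u)-c|u|^2,\qquad u\in V_0.\tag{15}$$
Fix any sequence of perturbations. Let $\mathcal S$ be the set of points whose orbits stay in a small ball and converge to the origin. We show that $\mathcal S$ is null. Write $\Delta$ for the difference of two orbits.

*Case 1: $q$ is positive definite on $V_0$.* Use the norm $\sqrt q$ on $V_0$. By (15), and because the curve is fixed, $|u^+|\le\kappa|u|$ with $\kappa<1$, and $|\tau^+-\tau|=O(|u|)$. So orbits from $\mathcal S$ converge exponentially.

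The cone $|\Delta u|\le|\Delta\tau|$ is invariant in the ball. Within it, $|\Delta\tau_{i+1}|\ge(1-O(r_i))|\Delta\tau_i|$, where $r_i$ is the larger distance of the two orbits from the origin. For two orbits from $\mathcal S$ we have $\sum r_i<\infty$, so a nonzero $\Delta\tau$ in the cone could not tend to zero. Hence each line $u=\text{const}$ meets $\mathcal S$ at most once.

*Case 2: $q(u_0)<0$ for some $u_0\in V_0$.* Put $\tilde q=q(\Delta u)+(\Delta\tau)^2$. Where $\tilde q<0$, the norm $|\Delta u|$ is comparable to $|\Delta|$. So (15) dominates the nonlinear terms, and $\tilde q$ decreases. Two orbits that start with $\tilde q<0$ cannot approach each other. Hence each line parallel to $u_0$ meets $\mathcal S$ at most once.

In both cases $\mathcal S$ is null by Fubini's theorem, which proves part 2.

If a perturbed run converges to $A_*$, then for some $i$ its iterate $A_i$ lies in the set $\mathcal S$ determined by the later perturbations. These are independent of $A_i$, so this has probability zero by Lemma 5. The same lemma shows that almost surely no $A_i$ is itself a KKT point. A countable union proves part 3. $\square$

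### D. Local Convergence with a Spare RF Chain

**Theorem 3.** *Let $K+1\le m\le2K-1$ and $N\ge m(2K-1)$. For almost every $H$, let $A_*$ be any regular local minimizer of $P$ that is a fixed point of the unperturbed run. Then, for every $\delta\ge0$, every run started sufficiently near $A_*$ converges to it linearly. Such minimizers exist for a nonempty open set of channels.*

*Proof.* At a fixed point, (a) forces $\nu=\lambda$, so $T_*>\max\rho$. By (b), $\mathcal N=0$, so $\Pi$ is injective on $V$. By (c), $q$ is positive definite on $V$. Thus (14) makes the maps $\Phi_\xi$ uniform contractions near the origin in the norm $\sqrt q$.

Existence follows from Lemma 3, since a critical point with $T_*>\max\rho$ solves (5) with $\nu=\lambda$. $\square$

## V. CONCLUSIONS

With one RF chain per user, the monotonicity guarantee of [1] cannot be raised to stationarity or to an approximation ratio $o(N)$, even with high probability over the initialization. The two blocks share only the column rotations, and at most $m-1$ combinations of these affect the $K$ constraints. A spare chain generically supplies the missing direction at regular minimizers. Whether it also prevents the loss of array gain from a random start remains open, as does removing the perturbation from the global part of Theorem 2.

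## APPENDIX A
## PROOF OF THE STABILIZATION RESULT IN LEMMA 2

Throughout, $\Gamma=I$. Since $\hat P(X^HX,BX)=\hat P(I,B)$ for invertible $X$, equation (3) gives, for Hermitian $X$,
$$d\hat P(\delta B=BX)=-2\operatorname{Tr}(XUU^H).\tag{16}$$
Also by (3), $\lambda_kdf_k$ is the partial differential of $\hat P$ in row $k$ of $B$. Put $\beta_k=\gamma_k/(1+\gamma_k)$.

*1) Two users and real perturbations.* Take
$$B=\begin{pmatrix}r_1\cos\psi_1&r_1\sin\psi_1\\ r_2\sin\psi_2&r_2\cos\psi_2\end{pmatrix},\qquad\psi=\psi_1+\psi_2 .$$
By uplink–downlink duality [14], $\hat P$ equals the least total uplink power that meets the targets with MMSE receivers. That is, $\hat P=\pi_1+\pi_2$, where $\pi_k=x_k/r_k^2$ and
$$x_k\Big(1-\frac{x_l\sin^2\psi}{1+x_l}\Big)=\gamma_k,\qquad\{k,l\}=\{1,2\}.$$
Put $s_k=(\log x_k)'(\psi)=2\beta_l\psi+O(\psi^3)$ and $\tau=\pi_1s_1+\pi_2s_2$. Then
$$\lambda_kdf_k=-2\pi_k\,d\log r_k+\tau\,d\psi_k .$$
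For $X=e_1e_2^T+e_2e_1^T$, the perturbation $BX$ has $d\log r_k=\sin2\psi_k$ and $d\psi_k=\cos2\psi_k$. So (16) gives
$$E_{12}=\tfrac14\sum_k(2\pi_k\sin2\psi_k-\tau\cos2\psi_k)=\kappa_{12}\psi_1+\kappa_{21}\psi_2+O\big((|\psi_1|+|\psi_2|)^3\big),\tag{17}$$
where $\kappa_{jl}=\pi_j(1-\beta_l)-\pi_l\beta_j$.

Use $(\pi_1,\pi_2,\psi_1,\psi_2)$ as coordinates. Formula (17) is analytic also at $\pi_2=0$. For $\pi_1=1$, the equation $E_{12}=0$ defines $\psi_1$ as an analytic function of $(\pi_2,\psi_2)$ near $(0,0)$.

Let $\omega=d\log|B_{11}B_{12}/(B_{21}B_{22})|$ and $n_k=\tau\sin2\psi_k+2\pi_k\cos2\psi_k$. For $\pi_k>0$ and small nonzero $\psi_k$, the common kernel of $df_1,df_2,\omega$ is the line spanned by
$$d\psi_k=\pi_kn_l\sin2\psi_k,\qquad d\pi_k=\pi_ks_k(d\psi_1+d\psi_2)-\tau\,d\psi_k .$$
This vector field is also analytic at $\pi_2=0$. There $d\psi_2=d\pi_2=0$, and $E_{12}$ is proportional to $\pi_1$. So on the surface $E_{12}=0$, at $\pi_2=0$, the derivative of $E_{12}$ along the field is
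$$s_1\sin2\psi_1\,\sin2\psi_2\;\partial E_{12}/\partial\psi_1 .$$
This is nonzero for small $\psi_2\ne0$, because $\psi_1\sim\beta_2\psi_2/(1-\beta_2)$.

Fix $\pi_2>0$ so small that $\kappa_{12}\kappa_{21}\ne0$ and this derivative remains a nonzero analytic function of $\psi_2$. Its zeros are isolated. Hence, for all sufficiently small $\psi_2\ne0$, we obtain a matrix $B$ with nonzero entries and $E_{12}=0$, at which $dE_{12},df_1,df_2,\omega$ are independent real forms.

*2) Imaginary perturbations.* For real $X$, conjugation symmetry shows that $df(\mathrm iX)=0$ and that $dE_{12}(\mathrm iX)$ is imaginary. The latter vanishes on row and column rotations of $B$, because $E_{12}=0$. These span a three-dimensional space, so
$$dE_{12}(\mathrm iX)=\mathrm i\alpha\Big(\frac{X_{11}}{B_{11}}-\frac{X_{12}}{B_{12}}-\frac{X_{21}}{B_{21}}+\frac{X_{22}}{B_{22}}\Big)$$
for a real $\alpha$.

At a diagonal $B$, formula (17) and equivariance under conjugation by diagonal unitary matrices give
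$$dE_{jl}(\delta B)=\kappa_{jl}\,\delta B_{jl}/B_{jj}+\kappa_{lj}\,\overline{\delta B_{lj}}/B_{ll}.\tag{18}$$
By continuity, $\alpha\ne0$ for small $\psi_2$.

Let $X$ be the real matrix whose columns are the vectors $C_{12}$ and $C_{21}$. For $E_{12}=z$ we have $\mathcal C(E)=(\operatorname{Re}z)X+\mathrm i(\operatorname{Im}z)X\operatorname{diag}(1,-1)$. Therefore
$$dE_{12}(\mathcal C(E))=dE_{12}(X)\operatorname{Re}z+\mathrm i\alpha\,\omega(X)\operatorname{Im}z .$$
By the independence of the four forms, we can choose $X$ so that
$$dE_{12}(\mathcal C(E))=-E_{12},\qquad df(\mathcal C(E))=0.\tag{19}$$

*3) Any number of users.* Choose $\pi_3,\dots,\pi_K>0$ so that all $\kappa_{jl}\ne0$. Let $B_d=\operatorname{diag}(\sqrt{\gamma_k/\pi_k})$, and obtain $B^\circ$ by replacing its leading $2\times2$ block with the matrix of part 1.

For block diagonal $B$, the digital problem splits into its blocks. Hence $E(I,B^\circ)=0$, and (18) holds at $B_d$ for all $j\ne l$. The vectors in (19), padded with zeros, give (19) at $B^\circ$ and affect no other entry of $E$ above the diagonal.

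List the pairs of indices as
$$\{1,2\};\ \{2,3\},\{1,3\};\ \{3,4\},\{2,4\},\{1,4\};\ \dots$$
Consecutive pairs share an index. Starting from $\zeta_1=E_{12}$, orient each pair so that consecutive coordinates $\zeta_s,\zeta_{s+1}$ are $E_{ab}$ and $E_{bc}$ in some order.

By (18), entry $a$ of $C_{bc}$ adds an arbitrary multiple of $E_{bc}$ to $dE_{ab}$. Likewise, entry $c$ of $C_{ba}$ adds an arbitrary multiple of $E_{ab}$ to $dE_{bc}$. These perturbations of $B_d$ are off-diagonal, so they have $df=0$. We can therefore realize $d\zeta_s=\zeta_{s+1}-\zeta_{s-1}$ at $B_d$, where missing terms are zero, using vectors that do not depend on $\psi_2$.

Add the vectors of (19) to these to obtain $C^\circ_{jl}$. As $\psi_2\to0$, we have $B^\circ\to B_d$, $df\,\mathcal C^\circ\to0$ and $dE\,\mathcal C^\circ\to\mathcal A$, where
$$(\mathcal A\zeta)_s=\zeta_{s+1}-\zeta_{s-1}-\mathbf 1_{s=1}\zeta_1 .$$
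Since $\operatorname{Re}\langle\mathcal A\zeta,\zeta\rangle=-|\zeta_1|^2$, an eigenvector whose eigenvalue has nonnegative real part would have $\zeta_1=0$. The recursion would then give $\zeta=0$. This proves the lemma.

## APPENDIX B
## PROOF OF THE GENERIC PROPERTIES IN LEMMA 3

All exceptional sets below are semialgebraic. Let $\mathcal D$ be the differential of $(A,D)\mapsto AD$.

*1) Parametrization.* Take $A$ of rank $m$ and $B\in\mathbb C^{K\times m}$ of rank $K$. They determine $D,\lambda,S$ by Lemma 1, with $\Gamma=A^HA$. By (2), the channels with $HA=B$ for which $A$ is critical are exactly
$$H^H=(R-AD)(\operatorname{diag}(\lambda)S)^{-1},\qquad R\perp\operatorname{range}\mathcal D .$$
Here orthogonality is real, and $R=R_\lambda$.

The pairs $(A,B)$ have dimension $Nm+2Km$. At a regular pair, $R$ ranges over a space of dimension $2NK-(Nm+2Km-m)$. So the regular triples $(A,B,R)$ have dimension $2NK+m$.

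The $m$ column rotations act freely and fix $H$. Hence any invariant set of triples of dimension less than $2NK+m$ gives a null set of channels.

*2) Properties (c) and (d) at $R=0$.* If $R=0$, then $\rho=0<T_*$. Moreover, $AD$ solves the fully digital convex problem, so it is the point of least norm in a convex set. Thus
$$P(A')\ge P(A)+|A'D(A')-AD|^2 .$$
At a regular pair, this makes $q$ positive definite on $V$.

*3) Properties (a) and (b) at $R=0$.* The pairs $(A,B)$ form a connected analytic manifold. Indeed, a relation $Ax=0$ has $2m-2$ real parameters and imposes a condition on every row, so rank deficiency has codimension at least $N-2m+2\ge2$. It therefore suffices to find one pair, regular or not, that satisfies (a) and (b) at $R=0$.

Let $A$ consist of the first $m$ columns of the Fourier matrix of order $N-1$, followed by a row of ones. Then $A^HA=(N-1)I+\mathbf 1\mathbf 1^T$. For $k\le K$ put
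$$d_k=\mathbf 1/m+\mathrm i\kappa(e_k-\mathbf 1/m),\qquad\kappa^2=1+m/(N-1),\qquad H_k^H=Ad_k .$$
The rows of $H$ are orthogonal. So the columns of $D(A)$ are positive multiples of the $d_k$, and $R=0$.

Each $z_k$ is a nonzero multiple of $\tilde z_k=\operatorname{Im}(\bar A\circ Ad_kd_k^H)$, whose column sums are $-\kappa(e_k-\mathbf 1/m)$. This proves (b), and also (a) when $m>K$.

When $m=K$, the only possible relation is $\sum\tilde z_k=0$. But $\sum d_kd_k^H=\kappa^2I+(1-\kappa^2)\mathbf 1\mathbf 1^T/m$. So entry $(2,1)$ of $\sum\tilde z_k$ is a nonzero multiple of $\sum_{l<m}\sin\frac{2\pi l}{N-1}\ne0$.

*4) General $R$.* For fixed $(A,B)$, the matrix $J$ does not depend on $R$, while $z_k,Q,\rho,T_*$ are polynomial in $R$. Thus each of (a), (c), (d) is the nonvanishing of polynomials in $R$, with a bordered determinant for $V_0$.

For generic regular $(A,B)$, property (b) holds and these polynomials are nonzero at $R=0$. The exceptional triples have dimension less than $2NK+m$, and part 1 applies.

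*5) Regularity when $m=K$.* Here $D$ is invertible. For a kernel vector of $\mathcal D$, column $j$ of $\delta A$ lies in both the range of $A$ and $\mathrm i\,Ae_j\circ\mathbb R^N$. This intersection contains no complex line, so its real dimension is at most $K$. Hence the space of $R$ exceeds its regular dimension by at most $K^2-K$.

If $A$ is not regular, there are $j$ and $x\notin\mathrm i\mathbb Re_j$ with $\operatorname{Re}(\bar a_{nj}(Ax)_n)=0$ for all $n$. Modulo $\mathrm i\mathbb Re_j$ and scaling, $x$ has $2K-2$ real parameters, and it imposes a nontrivial condition on every row. So such $A$ have codimension at least $N-2K+2>K^2-K$. The irregular triples therefore have dimension less than $2NK+m$.

*6) Existence of regular minimizers.* Choose a generic $D$, with rows $D_j$, and generic $y_1,\dots,y_{2K-1}\in\mathbb C^K$. An affine complex hyperplane not containing $0$ has real span of dimension $2K-1$. Hence:

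- for each $s$, the $m$ vectors $D_j/(D_jy_s)$ are independent over $\mathbb R$;
- for each $j$, the $2K-1$ vectors $y_s/(D_jy_s)$ are independent over $\mathbb R$.

For each $s$, give $A$ the $m$ rows with entries $a_j=\sigma_j\overline{D_jy_s}/|D_jy_s|$, where $\sigma$ runs through $m$ independent sign vectors. Repeat rows to reach $N$. Then $\operatorname{rank}A=m$.

A kernel vector of $\mathcal D$ satisfies $\sum_ja_j(\mathrm i\,\delta\theta_jD_j+\delta D_j)=0$ in each row. Multiply by $y_s$, take real parts, and use the independence of the sign vectors. This gives $\operatorname{Re}(\delta D_jy_s/(D_jy_s))=0$ for all $j,s$. The second property yields $\delta D_j\in\mathrm i\mathbb RD_j$. After subtracting a rotation, the first property yields $\delta\theta=0$. So the kernel consists of the rotations.

Multiplying $D$ on the right by an invertible matrix preserves this property. We may thus make the columns of $AD$ orthogonal and take $H=(AD)^H$. Then $R=0$, and by part 2, $A$ is a regular nondegenerate minimizer with $T_*>\max\rho$. Such a minimizer persists for all nearby $H$.
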